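# Optimal number of proximal steps for weakly sharp variational inequalities on hyperbolic spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many proximal subproblems must be solved to find an exact solution of a continuous monotone variational inequality on the $m$-dimensional hyperbolic space of curvature $-1$, $m\ge2$. The solution set is weakly sharp with modulus $\alpha$ and lies within distance $D$ of the initial point, and the stepsizes are at most $\theta$. Put $\delta=\alpha\theta$. When $D$ exceeds an absolute multiple of $\delta+\ln(2+1/\delta)$, we prove that the optimal number over all deterministic methods is $\Theta(D\min\{m,1/\delta\})$, with absolute constants. The lower bound holds on one feasible set, known in advance. We also show that randomized methods need $\Omega(D/(1+\delta))$ subproblems in this range, already for smooth convex minimization on the hyperbolic plane.

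**KEYWORDS**

Variational inequalities; Proximal point algorithm; Weak sharpness; Finite termination; Lower bounds; Hyperbolic spaces

## 1. Introduction

Ferris [1] proved that the proximal point algorithm (in short, PPA) minimizes a convex function with weak sharp minima in finitely many steps; see also [2]. Weak sharpness for variational inequality problems (in short, VIP) was studied by Marcotte and Zhu [3], and iteration bounds were given in [4]. Finite termination results on Hadamard manifolds were obtained in [5,6]. Nguyen [7] defined weak sharpness for VIP on such manifolds. He showed that, for a monotone problem with modulus $\alpha$ and initial distance $D$, the PPA with stepsizes at least $\theta$ stops within $1+D^2/(\alpha\theta)^2$ iterations. He also observed that one iteration is enough if the stepsize is large. To ask how far his bound can be improved, one must therefore limit the stepsize. Subject to this limit, we allow a method to choose its proximal subproblems in any way.

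Lower bounds against arbitrary methods go back to Nemirovsky and Yudin [8]. In Euclidean spaces of large dimension, the optimal residual for resolvent methods is known [9,10]. In small dimension, resolvents can be combined with cutting planes [11]. Negative curvature is known to obstruct acceleration of gradient methods. Hamilton and Moitra [12] showed this for noisy gradients, and Criscitiello and Boumal [13,14] proved lower bounds of order $D/\ln D$ for exact gradients in every dimension $m\ge2$. The paper [14] also gives a bound of order $mD$, up to logarithms, for a cutting-plane game. The dimension-independent complexity of subgradient methods was recently settled in [15]; see also [16]. These results do not answer our question. A proximal step is not a gradient evaluation, and the cuts in the game need not come from a monotone vector field.

The purpose of this paper is to find the optimal order on the hyperbolic space $\mathbb H^m$ in every dimension. With $\delta=\alpha\theta$, we show that the best deterministic method for continuous monotone fields uses

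$$\Theta\big(D\min\{m,1/\delta\}\big)$$

proximal steps of size at most $\theta$, provided that $D$ exceeds an absolute multiple of $\delta+\ln(2+1/\delta)$. In this range, no deterministic method improves on the PPA by more than a constant factor if $m\delta\ge1$. For fixed $m$ and $\delta$ the cost is linear in $D$, even for randomized methods and gradient fields. In $\mathbb R^m$ it is at most logarithmic in $D$.

Our contribution is the lower bounds. The upper bounds combine a standard convexity argument with cutting planes in the Klein model, an idea used in [17]. For the main lower bound we embed strongly monotone equations on $\mathbb R^{m-1}$ into weakly sharp problems on $\mathbb H^m$. The usual adversary for such equations spends new orthogonal directions on each query, so it runs out of directions after $O(m)$ queries. Ours reuses directions indefinitely, without a logarithmic loss. It combines the extension argument of Debrunner and Flor [18] with a way of choosing directions borrowed from discrepancy theory [19,20].

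## 2. Preliminaries

For the geometric facts used below, see [7, Section 2] and [21]. Let $M$ be a Hadamard manifold. The distance to a closed convex set is a convex function, and the projection $P(\cdot,K)$ onto such a set $K$ is nonexpansive. For $x,x',y\in M$,

$$\langle\exp_x^{-1}y,\exp_x^{-1}x'\rangle+\langle\exp_{x'}^{-1}y,\exp_{x'}^{-1}x\rangle\ge d^2(x,x').\tag{1}$$

Let $X\subset M$ be nonempty, closed and convex. Throughout, $V$ is a continuous vector field which is monotone on $X$, that is, $\langle V(\gamma),\gamma'\rangle$ is nondecreasing along every geodesic $\gamma$ in $X$. The VIP asks for $x\in X$ with

$$\langle V(x),\exp_x^{-1}x'\rangle\ge0\quad\text{for all }x'\in X.$$

Its solution set $X^*$ is closed and convex, and we assume that it is nonempty. Following [7], $X^*$ is *weakly sharp with modulus* $\alpha>0$ if

$$\alpha\mathbb B_z\subset V(z)+[T_X(z)\cap N_{X^*}(z)]^\circ\quad\text{for all }z\in X^*.\tag{2}$$

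Here $\mathbb B_z$ is the closed unit ball of $T_zM$, $T_X$ and $N_{X^*}$ are the tangent and normal cones, and $^\circ$ denotes the polar.

**Proposition 2.1.** [7, Proposition 3.2] *If (2) holds, then $-\langle V(x),\exp_x^{-1}P(x,X^*)\rangle\ge\alpha d(x,X^*)$ for all $x\in X$.*

For $y\in M$ and $\lambda>0$, let $J_\lambda y$ be the point $x\in X$ such that

$$\langle\lambda V(x)-\exp_x^{-1}y,\exp_x^{-1}x'\rangle\ge0\quad\text{for all }x'\in X.\tag{3}$$

The PPA with stepsize $\theta$ is $x_{k+1}=J_\theta x_k$.

To see that $x$ exists, fix $p\in X$. A continuous VIP on a compact convex set has a solution [22], so (3) can be solved on the intersection of $X$ with any closed ball about $p$. By (1) and monotonicity, that solution satisfies $d(x,p)\le\|\lambda V(p)-\exp_p^{-1}y\|$. Hence it solves (3) when the ball is large.

Suppose that $x$ and $\tilde x$ solve (3) for monotone fields $V$ and $\tilde V$. Adding the two inequalities and using (1), we obtain

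$$d(x,\tilde x)\le\lambda\|V(x)-\tilde V(x)\|.\tag{4}$$

Thus $J_\lambda y$ is unique, and it is the same for all monotone fields which agree with $V$ at that point.

We set $n=m-1$ and use the model $\mathbb H^m=\{(u,b):u\in\mathbb R^n,\ b>0\}$ with metric $(|du|^2+db^2)/b^2$. Tangent vectors are written in these coordinates, and $u\cdot v$ is the Euclidean product. For $x=(u,b)$, $y=(v,h)$ and $d=d(x,y)$, one has

$$\cosh d=\frac{|u-v|^2+b^2+h^2}{2bh},\qquad \frac bh\ge e^{-d},\qquad |u-v|\le\min\{b,h\}\sinh d.\tag{5}$$

Taking the gradient of $d^2/2$ gives

$$-\exp_x^{-1}y=\big(\tau(u-v),\,(\tau-d\coth d)b\big),\qquad\tau=\frac{d}{\sinh d}\,\frac bh,\tag{6}$$

with the limiting values at $d=0$. Along a unit speed geodesic,

$$\xi:=u'/b^2\ \text{ is constant},\qquad \eta:=b'/b\ \text{ satisfies }\ \eta'=-b^2|\xi|^2.\tag{7}$$

We use three classical results.

- *Grünbaum's theorem* [23]: a half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
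- *Kirszbraun's theorem*: a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.
- *The KKM lemma*: closed sets indexed by the vertices of a simplex have a common point if each face is covered by the sets indexed by its vertices.

We end this section with a variant of the Debrunner–Flor lemma [18]. For $p=(u,G)\in\mathbb R^n\times\mathbb R^n$, put $Q(p)=u\cdot G$.

**Lemma 2.2.** *Let $U:\mathbb R^n\to\mathbb R^n$ be continuous. Let $p_j=(u_j,G_j)$ be a nonempty bounded family, and let the numbers $\varepsilon_j$ satisfy $Q(p_i-p_j)+\varepsilon_i+\varepsilon_j\ge0$ for all $i,j$. Then some pair $p=(U(G),G)$ satisfies $Q(p-p_j)+\varepsilon_j\ge0$ for all $j$.*

**Proof.** We seek $G$ in the closed convex hull of the $G_j$. By compactness, it suffices to treat finite families. For convex weights $t_j$, let $G=\sum t_jG_j$ and $p=(U(G),G)$. Then

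$$\sum_jt_j\big(Q(p-p_j)+\varepsilon_j\big)=\frac12\sum_{i,j}t_it_j\big(Q(p_i-p_j)+\varepsilon_i+\varepsilon_j\big)\ge0.$$

So the required inequality holds for some $j$ with $t_j>0$, and the KKM lemma applies. □

## 3. Weak sharpness and complexity results

In this section $\alpha,\theta,D>0$ are given and $\delta=\alpha\theta$.

**Definition 3.1.** A problem $(X,V,x_0)$ is *admissible* if $x_0\in X$, $d(x_0,X^*)\le D$ and (2) holds. A *method* knows $X,x_0,\alpha,\theta,D$ and learns about $V$ only through *calls*. In a call it chooses $y\in M$ and $\lambda\in(0,\theta]$, using the previous answers, and receives $J_\lambda y$. It then outputs any point of $M$. All other computation is free. We denote by $N_m(\alpha,\theta,D)$ the least number of calls with which a deterministic method can output a point of $X^*$ for every admissible problem on $\mathbb H^m$.

We begin with the upper bounds.

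**Proposition 3.2.** *On any Hadamard manifold, the PPA with stepsize $\theta$ solves an admissible problem in at most $\lceil D/\delta\rceil$ iterations. Moreover, for $m\ge2$,*

$$N_m(\alpha,\theta,D)\le4m\big(D+1+\max\{0,\ln(1/\delta)\}\big).$$

**Proof.** Suppose that $x=J_\theta y\notin X^*$, and let $z=P(x,X^*)$. By (3) and Proposition 2.1,

$$-\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\ge\delta\,d(x,z).$$

Along the geodesic $t\mapsto\exp_x(t\exp_x^{-1}y)$, the convex function $d(\cdot,X^*)$ lies below $d(\cdot,z)$, with equality at $t=0$. The two functions therefore have the same derivative at $0$, and it is at least $\delta$. Hence

$$d(y,X^*)\ge d(x,X^*)+\delta.$$

Since solutions are fixed points of $J_\theta$, the first assertion follows. We also see that $d(J_\theta y,y)<\delta$ implies $J_\theta y\in X^*$.

Now use the Klein model of $\mathbb H^m$ centred at $x_0$, and fix $z=P(x_0,X^*)$. Start with the whole unit ball. At each step compute $x=J_\theta y$, where $y$ is the Euclidean centroid of the current set. If $d(x,y)<\delta$, output $x$. Otherwise intersect the current set with

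$$\{p:\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle\ge0\}.$$

In the model, this is a cut by a Euclidean hyperplane through $y$.

By (3) and monotonicity, $\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\le0$. Thus the projection of $z$ onto the line from $y$ through $x$ lies at or beyond $x$. As this projection is nonexpansive, every cut keeps the hyperbolic ball $B(z,\rho)$, where $\rho=\min\{\delta,1\}$.

The hyperbolic volume element is $\cosh^{m+1}d(x_0,\cdot)$ times the Euclidean one. So $B(z,\rho)$ occupies at least the fraction $\rho^me^{-(m+1)(D+1)}$ of the unit ball. By Grünbaum's theorem, the number $j$ of cuts satisfies $(1-1/e)^j\ge\rho^me^{-(m+1)(D+1)}$. This gives the stated bound on $j+1$. □

**Remark 1.** In $\mathbb R^m$, the same procedure started from $B(x_0,D+\delta)$ uses $O(m\ln(2+D/\delta))$ calls.

We next describe the feasible set for the lower bounds. Let $\Lambda\subset\mathbb R^n$ be a maximal set with mutual distances at least $4$ which contains $4\mathbb Z\times\{0\}^{n-1}$. Every point of $\mathbb R^n$ is at distance less than $4$ from $\Lambda$. From now on $D\ge2$ and

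$$X=\overline{\operatorname{conv}}\big(\{b\ge2\}\cup(\Lambda\times\{1\})\big),\qquad x_0=(0,e^{D-1}),\qquad T=\frac{e^{4\delta}-1}{2},\tag{8}$$

where the convex hull is the hyperbolic one.

**Lemma 3.3.** *Let $V=2\alpha(F,\phi b)$ be continuous and monotone on $\mathbb H^m$, where $F:\mathbb H^m\to\mathbb R^n$ and $\phi:\mathbb H^m\to(-\infty,1]$.*

*(i) Let $z=(q,1)$ with $q\in\Lambda$ and $|q|\le e^{D-1}$. If $F(z)=0$ and $\phi(z)=1$, then the problem is admissible and $X^*=\{z\}$.*

*(ii) If $x=(u,b)=J_\lambda(v,h)$ with $\lambda\le\theta$, then either $|v-u|\le4e^{4\delta}$, or $v-u=tF(x)$ for some $t\in[0,T]$.*

**Proof.** (i) A geodesic ray from $z$ reaches height $2$ exactly when its angle with the upward vertical is at most $\pi/6$. The segment from $z$ to any other point of $\Lambda\times\{1\}$ reaches height at least $\sqrt5$. The cone formed by the rays of angle at most $\pi/6$ is closed and convex, so it contains $X$. Hence $\langle V(z),\zeta\rangle\ge\alpha\|\zeta\|$ for all $\zeta\in T_X(z)$. This gives $z\in X^*$, uniqueness by monotonicity, and (2). Finally, the horizontal and then vertical path from $x_0$ to $z$ has length at most $1+(D-1)$.

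(ii) Put $\beta=2\alpha\lambda\le2\delta$. The set $X$ contains the vertical ray above $x$, so (3) and (6) give $\tau\ge d\coth d-\beta$. By (5), also $\tau\ge d\coth d-d$. The first bound increases with $d$, the second decreases, and they agree at $d=\beta$. Thus $\tau\ge\beta(\coth\beta-1)$, and so $\beta/\tau\le T$.

If $b>2$, then $x$ is interior to $X$ and (3) gives $v-u=(\beta/\tau)F(x)$. Suppose that $b\le2$. If $d\le2\beta$, then $|v-u|\le2\sinh(4\delta)$ by (5). If $d>2\beta$, then $\tau\ge d/2$ and $|v-u|\le h\sinh d=bd/\tau\le4$. □

Our first lower bound concerns convex minimization and holds already in dimension two.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $D\ge2$, and let $X,x_0$ be as in (8). Suppose that a randomized method makes at most $N$ calls. Suppose also that it succeeds with probability at least $1/2$ on every admissible problem $(X,V,x_0)$ in which $V$ is the gradient of a $C^\infty$ convex function on $\mathbb H^m$. Then*

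$$N\ge\frac{D}{16\delta+C}-2.$$

**Proof.** Fix $R\ge4$ and a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-2,2]$, vanishes outside $(-R,R)$, and satisfies $|\chi'|\le1/8$ and $(R+1)|\chi''|\le1/8$. A sufficiently large dilation of a fixed cutoff function will do. Put

$$S=\lceil4Re^{4\delta}\rceil,\qquad K=\Big\lfloor\frac{D-1}{\ln S}\Big\rfloor,\qquad\ell_k=4S^{K-k}.$$

We shall prove that $N\ge K/4-1$, which gives the theorem with $C=4\ln(5R)$. We may assume that $K\ge1$.

For $\omega\in\{-1,1\}^K$, define $q_k=\sum_{j\le k}\omega_j\ell_j$, with $q_0=0$, and

$$r(s)=s-\sum_{k=1}^K\omega_k\ell_k\,\chi\Big(\frac{s-q_{k-1}}{\ell_k}\Big).$$

The intervals $I_k=[q_k-R\ell_{k+1},q_k+R\ell_{k+1}]$, $0\le k<K$, are nested. Put $I_K=\emptyset$. The $k$-th cutoff equals $1$ on $I_k$ and vanishes outside $I_{k-1}$. Hence $r(s)=s$ outside $I_0$, and on $I_{k-1}\setminus I_k$,

$$r(s)=s-q_{k-1}-\omega_k\ell_k\,\chi\big((s-q_{k-1})/\ell_k\big).$$

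It follows that

$$r(q_K)=0,\qquad|r'-1|\le\tfrac18,\qquad|rr''|\le\tfrac18.\tag{9}$$

Outside $I_k$, the function $r$ depends only on $\omega_1,\dots,\omega_k$. On $I_k$ we have $|r|\le R\ell_{k+1}$, because $r$ is increasing and equals $s-q_k$ at the endpoints.

Let $r_1=r$ and $r_j(s)=s$ for $2\le j\le n$. Define

$$\Psi(u)=2\sum_{j=1}^nr_j(u_j)^2,\qquad f(u,b)=\ln b+\frac{\Psi(u)}{b^2}.$$

By (7), along a unit speed geodesic,

$$\begin{aligned}f''&=b^2\big(\nabla^2\Psi(\xi,\xi)-|\xi|^2\big)-2\eta\,\nabla\Psi\cdot\xi+\frac{4\eta^2\Psi}{b^2}+2|\xi|^2\Psi\\&=\sum_j\Big[2\Big(br_j'\xi_j-\frac{2\eta r_j}{b}\Big)^2+b^2\xi_j^2\big(2r_j'^2+4r_jr_j''-1\big)\Big]+2|\xi|^2\Psi.\end{aligned}$$

This is nonnegative by (9), so $f$ is convex. The field

$$V_\omega=2\alpha\operatorname{grad}f=2\alpha\big(\nabla\Psi,\,(1-2\Psi/b^2)b\big)$$

has the form required in Lemma 3.3. Since $q_K\in4\mathbb Z$ and $|q_K|\le S^K\le e^{D-1}$, the problem is admissible. Its unique solution $((q_K,0,\dots,0),1)$ determines $\omega$.

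Consider a call at $(v,h)$ with answer $(u,b)$. If $u_1\in I_k$ with $1\le k<K$, then $|\partial_1\Psi(u)|\le5R\ell_{k+1}$. Lemma 3.3(ii) then gives

$$|v_1-q_k|\le(1+5T)R\ell_{k+1}+4e^{4\delta}<\ell_k.\tag{10}$$

Associate with the call a *guess* $\omega'$, defined recursively by $\omega'_k=1$ if $v_1\ge\sum_{j<k}\omega'_j\ell_j$ and $\omega'_k=-1$ otherwise. Suppose that $\omega$ and $\omega'$ first differ at an index $k<K$. Then $|v_1-q_k|\ge\ell_k$, so $u_1\notin I_k$ by (10). By (4), the answer is the same for all sign sequences beginning with $\omega_1,\dots,\omega_k$. Thus a call gives no more information than revealing $\omega$ up to its first disagreement with the guess, or all of $\omega$ if there is none.

Choose $\omega$ uniformly at random. The unrevealed signs remain independent and uniform, so each guess reveals at most two new signs in expectation. Regard the output as one more guess. If the method succeeds, then all $K$ signs are revealed after $N+1$ guesses. Markov's inequality gives $1/2\le2(N+1)/K$, as required. □

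To gain the factor $m$, we use fields which need not be gradients. For $\mu>0$ and a continuous monotone map $G:\mathbb R^n\to\mathbb R^n$, let

$$V_G(u,b)=2\alpha\big(u+G(u)/\mu,\ b\big).\tag{11}$$

Along a unit speed geodesic $\gamma$,

$$\langle V_G,\gamma'\rangle=2\alpha\big(u\cdot\xi+\eta+G(u)\cdot\xi/\mu\big).$$

By (7), $u\cdot\xi+\eta$ is constant and $u$ moves in the direction $\xi$. Hence $V_G$ is monotone. By Lemma 3.3(i), our task is to hide the point $q$ with $G(q)=-\mu q$.

We construct the graph of $G$ one pair at a time. For $q\in\mathbb R^n$, put $\hat q=(q,-\mu q)$. Given $q$, a scale $c>0$ and a pair $p$, write $p-\hat q=(a,g)$ and

$$\sigma=a\cdot g,\qquad\nu=\big(|g|^2+\mu|a|^2\big)^{1/2},\qquad w=\frac{c^2(\sigma+\nu^2)}{\sigma^2}\quad(\text{if }\sigma>0).$$

The weight $w$ measures how strongly the pair restricts movements of $q$ at scale $c$.

**Definition 3.5.** A finite list of pairs $p_i=(u_i,G_i)$ is *safe at* $(q,c)$ if

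- (S1) $Q(p_i-p_j)>0$ whenever $G_i\ne G_j$;
- (S2) $\sigma_i>c^2$ for all $i$;
- (S3) $c\nu_i\le2\sigma_i+c^2$ for all $i$;
- (S4) $\sum_iw_i\le1/\mu$.

Conditions (S2) and (S3) imply $c\nu_i\le3\sigma_i$ and $w_i\le10$. The next result places no restriction on the length of the list.

**Proposition 3.6.** *There is an absolute constant $L\ge20$ with the following property. Let $0<\mu\le1/(2L)$ and $n\ge32/\mu$, and let a list be safe at $(q,c)$. Let $v\in\mathbb R^n$, and let $U:\mathbb R^n\to\mathbb R^n$ be continuous. Assume that, for each $G\in\mathbb R^n$, the point $u=U(G)$ satisfies*

$$|v-u|\le2\mu c\qquad\text{or}\qquad v-u=t(\mu u+G)\ \text{ for some }t\in[0,1].\tag{12}$$

*Then one can append a pair $(U(G),G)$ so that the new list is safe at some $(q^+,c^+)$ with $|q^+-q|=2c$ and $c^+=(1-L\mu)c$.*

**Proof.** The statement is invariant under scaling, so let $c=1$. The constant $L$ is fixed in Step 3. Note that $\mu\le1/40$ and $1/2\le c^+<1$.

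*Step 1: choice of a direction.* Call $p_i$ *heavy* if $w_i>1/4$, and *light* otherwise. There are at most $4/\mu\le n/8$ heavy pairs. Let $W$ be the subspace orthogonal to $v-q$ and to $a_i,g_i$ for all heavy pairs. Then $\dim W\ge n/2$. The quadratic form

$$\mathcal B(e)=\sum_i\frac{(g_i\cdot e)^2+\mu(a_i\cdot e)^2}{\sigma_i^2}$$

has trace at most $\sum w_i\le1/\mu$. So at most $8/\mu\le n/4$ of its eigenvalues on $W$ exceed $1/8$. Hence $\mathcal B(e)\le|e|^2/8$ on a subspace $W'\subset W$ with $\dim W'\ge n/4\ge8/\mu$.

Consider the polyhedron of all $e\in W'$ such that

$$|a_i\cdot e|\le\sigma_i/8,\qquad|g_i\cdot e|\le\sigma_i/8\qquad\text{for all }i.\tag{13}$$

We claim that it contains a unit vector. This is clear if it is unbounded. Otherwise, at least $8/\mu$ of the constraints (13) are tight at a vertex $e$, and each contributes at least $\mu/64$ to $\mathcal B(e)$. Thus $\mathcal B(e)\ge1/8$ and $|e|\ge1$, so $e/|e|$ will do.

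Fix such a unit vector $e$; its sign is chosen in Step 3. Put $q^+=q+2e$. We write $a_e=a\cdot e$ and $g_e=g\cdot e$, and mark quantities at $(q^+,c^+)$ by a plus sign. Since $p-\hat q^+=(a-2e,g+2\mu e)$, every pair satisfies

$$\begin{aligned}\sigma^+&=\sigma-2g_e+2\mu a_e-4\mu,\\(\nu^+)^2&=\nu^2+4\mu(g_e-a_e)+4\mu+4\mu^2.\end{aligned}\tag{14}$$

*Step 2: the old pairs satisfy (S2) and (S3) strictly at $(q^+,c^+)$.* A light pair has $\sigma\ge4$ and $\nu\le\sigma/2$. By (13) and (14), $\sigma^+>\sigma/2\ge2$. By the triangle inequality, $\nu^+\le\nu+\sqrt{5\mu}<\sigma<2\sigma^+$. Both conditions follow.

A heavy pair has $a_e=g_e=0$. Thus $\sigma^+=\sigma-4\mu>1-4\mu>(c^+)^2$. Since $\nu\le2\sigma+1$ and $\sigma>1$, (14) gives $\nu^+\le2\sigma+1+\mu$. On the other hand,

$$\frac{2\sigma^+}{c^+}+c^+\ge2\sigma^++1+L\mu(2\sigma^+-1)\ge2\sigma+1-8\mu+\frac{L\mu}2>2\sigma+1+\mu.$$

*Step 3: the total weight of the old pairs decreases.* By (14),

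$$w_i^+=(c^+)^2w_i\,\frac{1+\zeta_i+4\mu^2/(\sigma_i+\nu_i^2)}{(1-\psi_i-4\mu/\sigma_i)^2},$$

where

$$\psi_i=\frac{(2g_i-2\mu a_i)\cdot e}{\sigma_i},\qquad\zeta_i=-\frac{((2-4\mu)g_i+2\mu a_i)\cdot e}{\sigma_i+\nu_i^2}.$$

Both are linear in $e$. Both are bounded in absolute value by $\rho_i:=2(|g_i\cdot e|+\mu|a_i\cdot e|)/\sigma_i\le1/3$. By Taylor's theorem, there is an absolute constant $C_0$ such that

$$w_i^+\le(c^+)^2w_i\big(1+\zeta_i+2\psi_i+C_0(\mu+\rho_i^2)\big).$$

Choose the sign of $e$ so that $\sum w_i(\zeta_i+2\psi_i)\le0$. Since $\rho_i=0$ for heavy pairs, $\sum w_i\rho_i^2\le2\mathcal B(e)\le1$. With $L:=20+2C_0$, we obtain

$$\sum_iw_i^+\le(1-L\mu)\Big(\frac1\mu+2C_0\Big)\le\frac1\mu-20.\tag{15}$$

*Step 4: construction of the new pair.* Introduce the auxiliary pairs $A=\hat q+(e,-e)$ and $B=\hat q+(2e,-e/2)$. Then $Q(A-B)=1/2$, and for every pair $p$,

$$Q(p-A)=\sigma+a_e-g_e-1,\qquad Q(p-B)=\sigma+\tfrac12a_e-2g_e-1.\tag{16}$$

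Both expressions are positive for the old pairs. For heavy pairs this is (S2), and for light pairs it follows from (13) and $\sigma\ge4$. Moreover, $A$ and $B$ satisfy (S3) at $(q^+,c^+)$. Indeed, $A$ has $\sigma^+=1-2\mu$ and $\nu^+\le1$, while $B$ has $\sigma^+=0$ and $\nu^+\le1/2$.

Let $\mathcal P$ consist of $A$, $B$ and all pairs $(u_i+s,G_i)$ with $|s|\le\varepsilon$. By (S1) and the strict inequalities above, we can choose $\varepsilon>0$ so that $Q(p-p')\ge0$ for all $p,p'\in\mathcal P$ and all members of $\mathcal P$ satisfy (S3) at $(q^+,c^+)$.

We apply Lemma 2.2 to the members of $\mathcal P$, each with the number $0$, together with

$$p_{s,r}=\hat q^++(s,r),\qquad\varepsilon_{s,r}=\frac{(c^+)^2}2-s\cdot r,\qquad\text{where }\ |s|^2+\frac{|r|^2}\mu\le\frac{(c^+)^2}4.$$

By the Cauchy–Schwarz inequality, every pair $p$ satisfies

$$\min_{s,r}\big(Q(p-p_{s,r})+\varepsilon_{s,r}\big)=\sigma^++\frac{(c^+)^2}2-\frac{c^+\nu^+}2.\tag{17}$$

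This is nonnegative on $\mathcal P$. Also,

$$Q(p_{s,r}-p_{s',r'})+\varepsilon_{s,r}+\varepsilon_{s',r'}=(c^+)^2-s\cdot r'-s'\cdot r\ge0.$$

So the lemma applies and yields a pair $p=(U(G),G)$. It satisfies $Q(p-p_i)\ge\varepsilon|G-G_i|$, which gives (S1). It satisfies (S3) at $(q^+,c^+)$ by (17).

It remains to check (S2) and (S4). Since $Q(p-A)\ge0$ and $Q(p-B)\ge0$, (14) and (16) give

$$\sigma^+\ge1-4\mu-g_e-(1-2\mu)a_e,\qquad\sigma^+\ge1-4\mu-(\tfrac12-2\mu)a_e.$$

If $a_e\le2\mu$, the second inequality gives $\sigma^+\ge1-5\mu$. Suppose that $a_e>2\mu$. As $e\perp v-q$, we have $a_e=(u-v)\cdot e$, so the second alternative in (12) holds. Thus $-a_e=t(\mu a_e+g_e)$ with $0<t\le1$, which implies $-g_e\ge a_e$. The first inequality now gives $\sigma^+\ge1-4\mu$.

In both cases $\sigma^+>(c^+)^2$. The new pair therefore has weight at most $10$, and (S4) follows from (15). □

We can now prove the main result.

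**Theorem 3.7.** *There are absolute constants $c_*,C_*>0$ such that, for all $m\ge2$, all $\alpha,\theta>0$ and all $D\ge C_*\big(\delta+\ln(2+1/\delta)\big)$, where $\delta=\alpha\theta$,*

$$c_*D\min\{m,1/\delta\}\le N_m(\alpha,\theta,D)\le C_*D\min\{m,1/\delta\}.$$

*The lower bound holds even for the fixed feasible set and initial point in (8).*

**Proof.** The upper bound follows from Proposition 3.2 when $C_*$ is large. For the lower bound, put $\mu=\max\{32/n,T\}$.

Suppose first that $\mu>1/(2L)$. Then $m$ is bounded above, or $\delta$ is bounded below, by a positive absolute constant. In either case $\min\{m,1/\delta\}=O(1/(1+\delta))$, and Theorem 3.4 gives the result.

Suppose now that $\mu\le1/(2L)$. Then $2\delta\le T\le3\delta$, and hence $1/\mu\ge\min\{m,1/\delta\}/64$. It suffices to defeat every deterministic method which makes $N\le D/(4L\mu)$ calls. Put $c_k=\mu e^{D-1}(1-L\mu)^k$. For large $C_*$ we have $e^{D/2-1}\ge\delta^{-2}\ge4/\mu^2$. Therefore

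$$c_k\ge\mu e^{D-1-2L\mu N}\ge4/\mu\qquad(0\le k\le N).\tag{18}$$

Start with the empty list, which is safe at $(0,c_0)$. Suppose that after $k<N$ calls the list is safe at $(q,c_k)$, and that the next call is at $y=(v,h)$ with stepsize $\lambda$. For a *constant* $G\in\mathbb R^n$, let $x(G)=(U(G),b(G))$ solve (3) for the field $V_G$. By (4), $U$ is continuous. By Lemma 3.3(ii) it satisfies (12), since $T\le\mu$ and $4e^{4\delta}\le5\le2\mu c_k$. Append the pair $(U(G),G)$ supplied by Proposition 3.6, and answer the call with $x(G)$.

After $N$ calls the list is safe at $(q,c)$, where $c=c_N$ and $|q|\le2\sum_kc_k\le e^{D-1}/10$. By (18), $c\ge64$, so the ball $B(q,c/8)$ contains at least two points of $\Lambda$. Choose one of them, $q^*=q+s$, such that the method's output differs from $(q^*,1)$. Then $|q^*|\le e^{D-1}$. Since $|g_i-\mu a_i|\le2\nu_i\le6\sigma_i/c$,

$$Q(p_i-\widehat{q^*})=\sigma_i-s\cdot(g_i-\mu a_i)-\mu|s|^2\ge\frac{\sigma_i}4-\frac{c^2}{64}>0.$$

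Thus (S1) still holds after $\widehat{q^*}$ is appended to the list.

As the list is finite, there is $\varepsilon>0$ with $Q(p_i-p_j)\ge\varepsilon|G_i-G_j|^2$ for all its members. This says that $u_i\mapsto u_i-2\varepsilon G_i$ is a well-defined nonexpansive map. Let $E$ be a nonexpansive extension to $\mathbb R^n$, and put $G(u)=(u-E(u))/(2\varepsilon)$. Then $G$ is Lipschitz and monotone, $G(u_i)=G_i$, and $G(q^*)=-\mu q^*$.

By Lemma 3.3(i), the problem with the field (11) is admissible and has the unique solution $(q^*,1)$. By (4), all our answers are its true proximal points. Hence the method fails on this problem. □

**Remark 2.** For curvature $-k^2$, rescaling replaces $D$ and $\delta$ by $kD$ and $k\delta$. In the corresponding range, the optimal number of calls is $\Theta(\min\{mkD,\ D/(\alpha\theta)\})$. Thus, for continuous fields, the quadratic bound of [7, Theorem 3.6] can be replaced by $\lceil D/(\alpha\theta)\rceil$. Other deterministic methods can save a further factor of order $\max\{1,1/(mk\alpha\theta)\}$, and no more.

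**Remark 3.** When $m$ is bounded or $\delta$ is bounded below, Theorem 3.4 shows that neither randomization nor a convex potential changes the order in Theorem 3.7. When both $m$ and $1/\delta$ are large, our matching lower bound covers only deterministic methods and general monotone fields. We do not determine the order for randomized methods or for gradient fields in that regime.
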